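# Boundary of the Values of Maximal Monotone Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Hantoute and Nguyen proved that, in a Hilbert space, the boundary of a value of a maximal monotone operator is the norm outer limit of the values at nearby, different points. We prove this formula for operators of type (D) in every real Banach space. We then show that it holds for all maximal monotone operators, or merely for all those with full domain and bounded range, exactly when the space is reflexive. If the space is nonreflexive and has a separable dual, the value can be any nonempty weak\* compact convex set, and the outer limit any closed subset of its boundary.

**Keywords** Maximal monotone operators · Operators of type (D) · Boundary points · Reflexivity

**Mathematics Subject Classification** 47H05 · 46B10 · 49J53

## 1 Introduction

For a maximal monotone operator $A$ on a Hilbert space, Hantoute and Nguyen [10, Theorem 3.1] showed that, at every point $x$,

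$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to_{\neq}x}\operatorname{bd}(Ay)=\operatorname*{Limsup}_{y\to_{\neq}x}Ay, \tag{1.1}$$

the outer limits being taken in norm. They also described the face of a nonempty value $Ax$ in a direction $v\neq0$,

$$A(x;v)=\operatorname*{Limsup}_{w\to v,\ t\downarrow0}A(x+tw), \tag{1.2}$$

and, when $\operatorname{bd}(Ax)\neq\emptyset$, the value itself,

$$Ax=\mathrm N_{\operatorname{dom}A}(x)+\operatorname{co}_2\Big\{\operatorname*{Limsup}_{y\to_{\neq}x}Ay\Big\}. \tag{1.3}$$

Our purpose is to find how far these formulas extend in a general Banach space $X$.

Relation (1.1) originates in [4], where it was obtained for subdifferentials of continuous convex functions on $\mathbb R^n$ and used to compute calmness moduli in semi-infinite programming. Its role there is to replace a lower limit of the numbers $d(0,\partial\varphi(y))$ by the point-based quantity $d(0,\operatorname{bd}(\partial\varphi(x)))$. The same quantity governs the stability of error bounds in Banach spaces [12].

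Two extensions are available. Nguyen and Khanh [14] obtained the face and boundary formulas when $X$ and $X^*$ are uniformly convex. The closest work to ours is that of Tran, Nguyen and Hien [17], on operators of Gossez type (D). Assuming that $X^*$ is strictly convex, they approximate the faces by weak\* limits of bounded nets. If, in addition, the norm and weak\* topologies agree on the dual unit sphere, they obtain boundary points as norm limits. By renorming, this covers all reflexive spaces. However, a separable space satisfying the additional assumption has a separable dual, so no renorming brings $\ell^1$, $L^1[0,1]$ or $C[0,1]$ within its scope. For weak\* representations of operators whose domains have interior points, see also [2].

Our first result removes all assumptions on the space: *formulas (1.1)–(1.3) hold for every maximal monotone operator of type (D) on every Banach space* (Theorems 3.1–3.3). In particular, they hold for the subdifferential of every proper lower semicontinuous convex function. Like [17], we use approximate resolvents, but we center them so that norm convergence follows from a direct estimate.

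Without type (D), the outer limit in (1.1) is still a closed subset of $\operatorname{bd}(Ax)$. Our second result shows that, for bounded values in a nonreflexive space with separable dual, this is the only restriction. Given a nonempty weak\* compact convex set $C\subset X^*$ and *any* closed set $E\subset\operatorname{bd}(C)$, we construct a maximal monotone operator such that

$$A0=C\quad\text{and}\quad\operatorname*{Limsup}_{y\to_{\neq}0}Ay=E.$$

The operator has full domain and bounded range, and is single-valued away from the origin. The construction works in every separable nonreflexive space, provided that $E$ is the norm closure of a countable union of weak\* compact sets (Theorem 4.1). We deduce, without separability, that *a Banach space is reflexive if and only if (1.1) holds for all maximal monotone operators with full domain and bounded range* (Theorem 4.2).

The construction rests on the triangular sequences of James [11]. The use of triangular pairings to produce pathological monotone operators goes back to Gossez [8, 9] and was developed in [1]. Our operators differ in nature from the recent counterexamples to Rockafellar's sum conjecture [3, 18], which exploit the failure of the local maximality property (FPV). Indeed, maximal monotone operators with full domain always have that property [6, Theorem 3.10].

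Section 2 collects the notation and the tools. Section 3 treats operators of type (D), and Sect. 4 contains the construction and the characterization of reflexivity.

## 2 Notations and Preliminary Results

Throughout, $X\neq\{0\}$ is a real Banach space, and $\mathbb B$, $\mathbb B^*$ are the closed unit balls of $X$, $X^*$. Topological terms refer to the norm unless stated otherwise. For $S\subset X^*$ we put

$$\sigma_S(v):=\sup_{s^*\in S}\langle v,s^*\rangle,\qquad d(u^*,S):=\inf_{s^*\in S}\|u^*-s^*\|,$$

with $\inf\emptyset=+\infty$, and $\operatorname{co}_2S$ is the union of the segments with both endpoints in $S$. For $S\subset X$, the annihilator of $S$ is $S^\perp$, and

$$\mathrm N_S(x):=\{x^*\in X^*:\langle y-x,x^*\rangle\le0\ \ \forall y\in S\}.$$

For $A:X\rightrightarrows X^*$, the set $\operatorname{Limsup}_{y\to_{\neq}x}Ay$ consists of the norm limits of sequences $y_k^*\in Ay_k$ with $y_k\to x$ and $y_k\neq x$. It is norm closed. The outer limit in (1.2) is defined similarly, using sequences $w_k\to v$ and $t_k\downarrow0$.

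A pair $(a,a^*)$ is *monotonically related* to $G\subset X\times X^*$ if $\langle a-y,a^*-y^*\rangle\ge0$ for all $(y,y^*)\in G$. The set $G$ is *monotone* if each of its elements is monotonically related to it. An operator $A$ is *maximal monotone* if its graph $\operatorname{Gr}A$ consists precisely of the pairs monotonically related to $\operatorname{Gr}A$. In that case the values of $A$ are convex and weak\* closed, and every bounded net $(y_i,y_i^*)$ in $\operatorname{Gr}A$ satisfies

$$y_i\to x,\quad y_i^*\xrightarrow{w^*}x^*\quad\Longrightarrow\quad x^*\in Ax. \tag{2.1}$$

A maximal monotone operator is of *type (D)* if every pair in $X^{**}\times X^*$ monotonically related to its graph is the weak\*$\times$norm limit of a bounded net in the graph. Subdifferentials of proper lower semicontinuous convex functions are of type (D), as are all maximal monotone operators on reflexive spaces [7, 15].

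We use type (D) only through the following theorem of Marques Alves and Svaiter. It is usually written as a surjectivity statement for the $\varepsilon$-duality mapping, as in [17, Theorem 2.1]. The case $t=1$ is Simons' quasidensity [16].

**Lemma 2.1** [13, Theorem 4.4] *If $A$ is maximal monotone of type (D), then for all $(z,z^*)\in X\times X^*$ and $t>0$,*

$$\inf_{(y,y^*)\in\operatorname{Gr}A}\Big\{\frac1{2t}\|y-z\|^2+\frac t2\|y^*-z^*\|^2+\langle y-z,y^*-z^*\rangle\Big\}=0.$$

In the next two lemmas, $K$ is a closed ball of $X^*$, equipped with the weak\* topology. The first is the Debrunner–Flor theorem.

**Lemma 2.2** ([5]; see [15, Lemma 1.7]) *If $G\subset X\times K$ is monotone and $\phi:K\to X$ is continuous, then there is $a^*\in K$ such that $(\phi(a^*),a^*)$ is monotonically related to $G$.*

The second is standard, and we include its proof.

**Lemma 2.3** (i) *A monotone operator whose values are all nonempty and convex, and whose graph is a closed subset of $X\times K$, is maximal monotone.*

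(ii) *Every monotone subset of $X\times K$ lies in the graph of a maximal monotone operator with domain $X$ and range in $K$.*

*Proof* (i) Call the operator $A$, and suppose that $(a,a^*)$ is monotonically related to its graph, with $a^*\notin Aa$. By separation, $\langle v,a^*\rangle>\sigma_{Aa}(v)$ for some $v\in X$. Choose $b_k^*\in A(a+v/k)$, so that $\langle v,b_k^*\rangle\ge\langle v,a^*\rangle$. A weak\* cluster point of $(b_k^*)$ satisfies the same inequality and belongs to $Aa$, a contradiction.

(ii) By Zorn's lemma, the set lies in some $M$ that is maximal among the monotone subsets of $X\times K$. Then $M$ consists of all pairs in $X\times K$ monotonically related to $M$. Hence $M$ is closed in $X\times K$ and has convex values. These values are nonempty by Lemma 2.2 with $\phi$ constant, so (i) applies. □

## 3 Boundary of Operators of Type (D)

We first isolate the part of (1.1) that holds for all maximal monotone operators. The monotonicity argument excluding interior points is the one used in [10].

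**Proposition 3.1** *Let $A:X\rightrightarrows X^*$ be maximal monotone and let $x\in X$. Then*

$$d(u^*,\operatorname{bd}(Ax))\le\liminf_{y\to_{\neq}x}d(u^*,Ay)\quad\text{for all }u^*\in X^*, \tag{3.1}$$

*and*

$$\operatorname*{Limsup}_{y\to_{\neq}x}\operatorname{bd}(Ay)=\operatorname*{Limsup}_{y\to_{\neq}x}Ay\subset\operatorname{bd}(Ax). \tag{3.2}$$

*Proof* Assume that the lower limit $\ell$ in (3.1) is finite. Take $y_k\to_{\neq}x$ and $y_k^*\in Ay_k$ with $\|y_k^*-u^*\|\to\ell$, and fix $\rho>\ell$. The ball $u^*+\rho\mathbb B^*$ contains a weak\* cluster point of $(y_k^*)$, so it meets $Ax$ by (2.1). If it were contained in $Ax$, monotonicity would give

$$\langle y_k-x,y_k^*-u^*\rangle\ge\rho\|y_k-x\|\quad\text{for all }k,$$

and hence $\ell\ge\rho$. The ball therefore meets both $Ax$ and its complement. Being connected, it meets $\operatorname{bd}(Ax)$, which proves (3.1). The case $\ell=0$ gives the inclusion in (3.2).

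Now let $y_k\to_{\neq}x$, $y_k^*\in Ay_k$ and $y_k^*\to x^*$, so that $x^*\in Ax$. Choose $j_k\in X^*$ with $\|j_k\|\le1/k$ and $\langle y_k-x,j_k\rangle>0$. Monotonicity shows that $x^*-j_k\notin Ay_k$. Thus the segment $[y_k^*,x^*-j_k]$ contains a point of $\operatorname{bd}(Ay_k)$, and these points converge to $x^*$. Since also $\operatorname{bd}(Ay)\subset Ay$ for every $y$, the equality in (3.2) follows. □

**Theorem 3.1** *Let $X$ be a Banach space and let $A:X\rightrightarrows X^*$ be maximal monotone of type (D). Then, for every $x\in X$,*

$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to_{\neq}x}\operatorname{bd}(Ay)=\operatorname*{Limsup}_{y\to_{\neq}x}Ay.$$

*Proof* By (3.2), it suffices to show that each $x^*\in\operatorname{bd}(Ax)$ belongs to the last set. Given $\varepsilon>0$, choose $u^*\notin Ax$ with $\|u^*-x^*\|\le\varepsilon$, and put $\eta:=d(u^*,Ax)\in(0,\varepsilon]$. Lemma 2.1 provides $(y,y^*)\in\operatorname{Gr}A$ such that

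$$\|y-x\|^2+\|y^*-u^*\|^2+2\langle y-x,y^*-u^*\rangle<\eta^2. \tag{3.3}$$

We have $y\neq x$, since otherwise $y^*\in Ax$ and $\|y^*-u^*\|<\eta$. By monotonicity,

$$\langle y-x,y^*-u^*\rangle\ge\langle y-x,x^*-u^*\rangle\ge-\varepsilon\|y-x\|.$$

Inserting this in (3.3) gives

$$(\|y-x\|-\varepsilon)^2+\|y^*-u^*\|^2<2\varepsilon^2.$$

Consequently $0<\|y-x\|<3\varepsilon$ and $\|y^*-x^*\|<3\varepsilon$, as required. □

**Corollary 3.1** *If $A$ is maximal monotone of type (D), then for all $x\in X$ and $u^*\in X^*$,*

$$d(u^*,\operatorname{bd}(Ax))=\liminf_{y\to_{\neq}x}d(u^*,Ay).$$

*Proof* By Theorem 3.1, the right-hand side is at most $\|u^*-x^*\|$ for every $x^*\in\operatorname{bd}(Ax)$. The opposite inequality is (3.1). □

We turn to the faces of the values.

**Definition 3.1** [10] For $x\in\operatorname{dom}A$ and $v\in X$, set

$$A(x;v):=\{x^*\in Ax:\langle v,x^*\rangle=\sigma_{Ax}(v)\}.$$

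The proofs in [14, 17] shift $x^*$ by the image of $v$ under the duality mapping, and then need the geometry of the norm to pass to strong limits. We shift the primal variable instead.

**Theorem 3.2** *Let $A$ be maximal monotone of type (D), $x\in\operatorname{dom}A$ and $v\in X$. For every $x^*\in A(x;v)$ there are $w_t\in X$ and $y_t^*\in A(x+tw_t)$, $0<t\le1$, such that $w_t\to v$ and $y_t^*\to x^*$ in norm as $t\downarrow0$. Moreover, (1.2) holds.*

*Proof* Apply Lemma 2.1 at $(x+tv,x^*)$ with tolerance $t^2$, and write the resulting pair as $(x+tw_t,y_t^*)$. After division by $t$,

$$\tfrac12\|w_t-v\|^2+\tfrac12\|y_t^*-x^*\|^2+\langle w_t-v,y_t^*-x^*\rangle\le t.$$

Monotonicity gives $\langle w_t,y_t^*-x^*\rangle\ge0$, whence

$$\tfrac12\|w_t-v\|^2+\tfrac12\|y_t^*-x^*\|^2\le t+\langle v,y_t^*-x^*\rangle. \tag{3.4}$$

The right-hand side is at most $1+\|v\|\|y_t^*-x^*\|$, so $(y_t^*)$ and $(w_t)$ are bounded. Thus $x+tw_t\to x$, and by (2.1) all weak\* cluster points of $y_t^*$ as $t\downarrow0$ lie in $Ax$. It follows that

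$$\limsup_{t\downarrow0}\langle v,y_t^*\rangle\le\sigma_{Ax}(v)=\langle v,x^*\rangle.$$

Both norm convergences now follow from (3.4). This also proves "$\subset$" in (1.2).

Conversely, let $w_k\to v$, $t_k\downarrow0$ and $y_k^*\in A(x+t_kw_k)$ with $y_k^*\to x^*$. Then $x^*\in Ax$, and $\langle w_k,y_k^*-u^*\rangle\ge0$ for every $u^*\in Ax$. Passing to the limit gives $x^*\in A(x;v)$. □

The argument of [14, Theorem 3.2] now yields the support function formula of [17, Theorem 4.1] without its assumptions on $X$, $X^*$ and $X^{**}$. For $y\in\operatorname{dom}A$, let $A^\circ y$ be any element of least norm in $Ay$. One exists by weak\* compactness.

**Corollary 3.2** *If $A$ is maximal monotone of type (D), $x\in\operatorname{dom}A$ and $v\in X$, then*

$$\sigma_{Ax}(v)=\liminf_{w\to v,\ t\downarrow0}\langle w,A^\circ(x+tw)\rangle,$$

*where the pairing is read as $+\infty$ if $x+tw\notin\operatorname{dom}A$.*

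*Proof* The right-hand side is a lower semicontinuous function $\psi$ of $v$, and $\psi\ge\sigma_{Ax}$ by monotonicity. Suppose that $A(x;v)\neq\emptyset$, and take $w_t,y_t^*$ from Theorem 3.2. Since $\|A^\circ(x+tw_t)\|\le\|y_t^*\|$, these least-norm elements are bounded, and their weak\* cluster points as $t\downarrow0$ lie in $Ax$. Hence $\psi(v)\le\sigma_{Ax}(v)$.

For any $v$ with $\sigma_{Ax}(v)<+\infty$, the Brøndsted–Rockafellar theorem (see [19, Sect. 3.1]) gives $v_k\to v$ with $\sigma_{Ax}(v_k)\to\sigma_{Ax}(v)$ and $A(x;v_k)=\partial\sigma_{Ax}(v_k)\neq\emptyset$. The lower semicontinuity of $\psi$ completes the proof. □

The passage from the boundary to the whole value is the same as in [10, Theorem 3.3].

**Theorem 3.3** *If $A$ is maximal monotone of type (D) and $\operatorname{bd}(Ax)\neq\emptyset$, then (1.3) holds.*

*Proof* By Theorem 3.1, the outer limit in (1.3) is $\operatorname{bd}(Ax)$. The inclusion "$\supset$" follows because $Ax$ is convex and, by maximality, $Ax+\mathrm N_{\operatorname{dom}A}(x)=Ax$.

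Let $x^*\in Ax$, fix $x_0^*\in\operatorname{bd}(Ax)$, and consider the points $x_0^*+s(x^*-x_0^*)$, $s\ge1$. If they all lie in $Ax$, letting $s\to\infty$ in the monotonicity inequality gives $x^*-x_0^*\in\mathrm N_{\operatorname{dom}A}(x)$. Otherwise one of them, say $z^*$, lies in $\operatorname{bd}(Ax)$, and $x^*\in[x_0^*,z^*]$. In both cases $x^*$ belongs to the right-hand side of (1.3). □

## 4 Nonreflexive Analysis

In this section we construct operators with a prescribed value and a prescribed outer limit. Until Theorem 4.2, the space $X$ is separable and $(e_k)_{k\ge1}$ is a dense sequence in $\mathbb B$. We begin with a version of James' construction [11].

**Lemma 4.1** *If $X$ is separable and nonreflexive, there are $(x_n)\subset\mathbb B$ and a bounded weak\* null sequence $(f_n)\subset X^*$ such that*

$$\langle x_n,f_m\rangle=\begin{cases}15,&m<n,\\ 3,&m=n,\\ 0,&m>n.\end{cases} \tag{4.1}$$

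*Proof* Fix $x^{**}\in X^{**}\setminus X$ with $\|x^{**}\|<1$, and let $0<\theta<d(x^{**},X)$. Suppose that $x_m\in\mathbb B$ and $g_m\in X^*$ have been chosen for $m<n$, and put

$$V_n:=\operatorname{span}\{x_1,\dots,x_{n-1},e_1,\dots,e_n\}.$$

The restriction of $x^{**}$ to $V_n^\perp$ has norm $d(x^{**},V_n)>\theta$. Hence there is $g_n\in V_n^\perp$ with $\|g_n\|\le1/\theta$ and $x^{**}(g_n)=1$. By Helly's theorem, some $x_n\in\mathbb B$ agrees with $x^{**}$ on $g_1,\dots,g_n$.

Thus $\langle x_n,g_m\rangle$ equals $1$ for $m\le n$ and $0$ for $m>n$. The bounded sequence $(g_n)$ is weak\* null, because $\langle e_k,g_n\rangle=0$ for $n\ge k$. Take $f_n:=3g_n+12g_{n+1}$. □

Given a nonempty weak\* compact convex set $C\subset X^*$, define

$$p_k(a^*):=\max\{\langle e_k,a^*\rangle-\sigma_C(e_k),0\},$$

$$\Phi a^*:=\sum_{k\ge1}2^{-k}p_k(a^*)e_k,\qquad\delta(a^*,b^*):=\Big(\sum_{k\ge1}2^{-k}\big(p_k(a^*)-p_k(b^*)\big)^2\Big)^{1/2}.$$

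Both series converge uniformly on bounded sets. Therefore, on bounded sets, $\Phi:X^*\to X$ is weak\*-to-norm continuous and the pseudometric $\delta$ is jointly weak\* continuous.

**Lemma 4.2** *For all $a^*,b^*\in X^*$:*

(i) $\langle\Phi a^*-\Phi b^*,a^*-b^*\rangle\ge\delta(a^*,b^*)^2$;

(ii) *$\delta(a^*,b^*)=0$ if and only if $a^*=b^*$ or both points lie in $C$;*

(iii) *$\Phi a^*=0$ if and only if $a^*\in C$.*

*Proof* For (i), apply the inequality $(s_+-t_+)(s-t)\ge(s_+-t_+)^2$ to each term, where $s_+:=\max\{s,0\}$. The "if" parts of (ii) and (iii) hold because every $p_k$ vanishes on $C$.

If $\delta(a^*,b^*)=0$, then by density, continuity and positive homogeneity,

$$(\langle e,a^*\rangle-\sigma_C(e))_+=(\langle e,b^*\rangle-\sigma_C(e))_+\quad\text{for all }e\in X.$$

If one of the two points is outside $C$, separation shows that this common function is positive on a nonempty open set. The functional $a^*-b^*$ vanishes on that set, so $a^*=b^*$. This proves (ii).

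Finally, if $a^*\notin C$ and $c^*\in C$, then (i) and (ii) give $\langle\Phi a^*,a^*-c^*\rangle>0$, so $\Phi a^*\neq0$. □

The next proposition is the main step. It prescribes exactly the part of the graph that lies over the dual unit ball.

**Proposition 4.1** *Let $X$ be separable and nonreflexive. Let $C\subset D\subset\operatorname{int}\mathbb B^*$ be weak\* compact sets, with $C$ nonempty and convex, and let $\Phi$ be associated with $C$ as above. Then there is a maximal monotone operator $A$ with domain $X$ and bounded range, single-valued on $X\setminus\{0\}$, such that $A0=C$ and*

$$\operatorname{Gr}A\cap(X\times\mathbb B^*)=\{(2\Phi d^*,d^*):d^*\in D\}. \tag{4.2}$$

*Proof* Put $r(u^*):=\min_{d^*\in D}\delta(u^*,d^*)$. Then

$$|r(a^*)-r(b^*)|\le\delta(a^*,b^*), \tag{4.3}$$

so $r$ is weak\* continuous on bounded sets. By Lemma 4.2(ii) and $C\subset D$, it vanishes exactly on $D$.

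Since $\mathbb B^*$ is weak\* compact and metrizable, there is a sequence $(h_n^*)\subset\mathbb B^*$ such that every point of $\mathbb B^*$ is the weak\* limit of a subsequence. With $x_n,f_n$ from Lemma 4.1, define

$$y_n^*:=h_n^*-f_n,\qquad r_n:=r(y_n^*),\qquad y_n:=\Phi y_n^*+\frac{r_n^2}{10}x_n,$$

and

$$G_0:=\{(\Phi d^*,d^*):d^*\in D\},\qquad G:=G_0\cup\{(y_n,y_n^*):n\ge1\}.$$

*Step 1: $G$ is monotone.* The set $G_0$ is monotone by Lemma 4.2(i). For $d^*\in D$, (4.1) gives $\langle x_n,y_n^*-d^*\rangle\ge-2-3=-5$. Therefore

$$\langle y_n-\Phi d^*,y_n^*-d^*\rangle\ge\delta(y_n^*,d^*)^2-\tfrac12r_n^2\ge0.$$

For $m<n$, (4.1) gives

$$\langle x_n,y_n^*-y_m^*\rangle\ge-2-3+15=10,\qquad\langle x_m,y_m^*-y_n^*\rangle\ge-2-3=-5.$$

Together with Lemma 4.2(i) and (4.3), this yields

$$\langle y_n-y_m,y_n^*-y_m^*\rangle\ge(r_n-r_m)^2+r_n^2-\tfrac12r_m^2=\tfrac12(2r_n-r_m)^2\ge0.$$

*Step 2: every $(a,a^*)\in X\times\mathbb B^*$ monotonically related to $G$ lies in $G_0$.* We have

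$$\langle x_n,a^*-y_n^*\rangle=\langle x_n,a^*-h_n^*\rangle+3\ge1.$$

Hence the inequality $\langle a-y_n,a^*-y_n^*\rangle\ge0$ implies

$$\langle a-\Phi y_n^*,a^*-y_n^*\rangle\ge\tfrac1{10}r(y_n^*)^2.$$

The sequence $(y_n^*)$ is bounded. Since $(f_n)$ is weak\* null, each $u^*\in\mathbb B^*$ is the weak\* limit of a subsequence of $(y_n^*)$. Along that subsequence $\Phi y_n^*\to\Phi u^*$ in norm, and so

$$\langle a-\Phi u^*,a^*-u^*\rangle\ge\tfrac1{10}r(u^*)^2\quad\text{for all }u^*\in\mathbb B^*. \tag{4.4}$$

The choice $u^*=a^*$ gives $r(a^*)=0$. Thus $a^*\in D$ and, in particular, $\|a^*\|<1$. For any $z^*\in X^*$ we may therefore take $u^*=a^*-sz^*$ in (4.4), with $s>0$ small. Dividing by $s$ and letting $s\downarrow0$, we get $\langle a-\Phi a^*,z^*\rangle\ge0$. As $z^*$ is arbitrary, $a=\Phi a^*$.

*Step 3: definition of $A$.* Let $K$ be a closed ball with $G\subset X\times K$. By Lemma 2.3(ii), $G$ lies in the graph of a maximal monotone operator $M$ with range in $K$. By Step 2, $\operatorname{Gr}M\cap(X\times\mathbb B^*)=G_0$. Define

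$$Ax:=\{a^*\in K:a^*\in M(x-\Phi a^*)\}.$$

Then (4.2) holds. Lemma 2.2, applied to $\operatorname{Gr}M$ and $\phi(a^*):=x-\Phi a^*$, shows that every $Ax$ is nonempty. The graph of $A$ is closed in $X\times(K,w^*)$, by (2.1) and the continuity of $\Phi$. The monotonicity of $M$ and Lemma 4.2(i) give

$$\langle x-y,a^*-b^*\rangle\ge\delta(a^*,b^*)^2\quad\text{for }a^*\in Ax,\ b^*\in Ay.$$

So $A$ is monotone, and by Lemma 4.2(ii) any two distinct elements of one value lie in $C$. By (4.2) and Lemma 4.2(iii), we have $C\subset A0$ and $Ax\cap C=\emptyset$ for $x\neq0$. It follows that $A0=C$ and that all other values are singletons. In particular the values are convex, and $A$ is maximal monotone by Lemma 2.3(i). □

**Theorem 4.1** *Let $X$ be separable and nonreflexive, and let $C\subset X^*$ be nonempty, convex and weak\* compact. Let $E\subset\operatorname{bd}(C)$ be the norm closure of a countable union of weak\* compact sets, possibly empty. Then there is a maximal monotone operator $A$ with domain $X$ and bounded range, single-valued on $X\setminus\{0\}$, such that*

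$$A0=C\quad\text{and}\quad\operatorname*{Limsup}_{y\to_{\neq}0}Ay=E.$$

*In particular, $E$ may be any weak\* closed subset of $X^*$ contained in $\operatorname{bd}(C)$, or any norm closed, norm separable subset of $\operatorname{bd}(C)$.*

*Proof* After multiplication by a positive constant, we may assume that $C\subset\frac12\mathbb B^*$. Write $E=\operatorname{cl}\bigcup_{k\ge1}E_k$, where the $E_k$ are weak\* compact and increasing, and put $\varepsilon_k:=2^{-k-1}$.

Fix $k$. For each $e^*\in E_k$ there is $u^*\in\varepsilon_k\mathbb B^*$ with $e^*+u^*\notin C$. As $C$ is weak\* closed, $e^*$ has a weak\* compact neighborhood $W$ relative to $E_k$ such that $(W+u^*)\cap C=\emptyset$. Finitely many such neighborhoods cover $E_k$. The union $D_k$ of the corresponding translates is weak\* compact, and

$$D_k\cap C=\emptyset,\qquad D_k\subset E_k+\varepsilon_k\mathbb B^*,\qquad E_k\subset D_k+\varepsilon_k\mathbb B^*. \tag{4.5}$$

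The set

$$D:=C\cup\bigcup_{k\ge1}D_k=\bigcap_{k\ge1}\big(D_1\cup\dots\cup D_k\cup(C+\varepsilon_k\mathbb B^*)\big)$$

is weak\* compact and contained in $\frac34\mathbb B^*$. Let $A$ be the operator given by Proposition 4.1. It remains to compute the outer limit.

If $e^*\in E_j$, then by (4.5) there are $d_k^*\in D_k$, $k\ge j$, converging to $e^*$ in norm. By (4.2) and Lemma 4.2(iii), $d_k^*\in A(2\Phi d_k^*)$ and $0\neq2\Phi d_k^*\to2\Phi e^*=0$. Thus the outer limit contains every $E_j$. Being closed, it contains $E$.

Conversely, let $z_i\to_{\neq}0$, $z_i^*\in Az_i$ and $z_i^*\to x^*$. Then $x^*\in A0=C$, so $\|z_i^*\|\le1$ for large $i$. For these $i$, (4.2) and $z_i\neq0$ imply that $z_i^*\in D_{k_i}$ for some $k_i$. Each $D_k$ is closed and misses $x^*$, so $k_i\to\infty$. By (4.5), $d(z_i^*,E)\to0$, and $x^*\in E$. □

When the dual is separable, this describes all possible outer limits at points with bounded values.

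**Corollary 4.1** *Let $X^*$ be separable, let $C\subset X^*$ be nonempty, convex and weak\* compact, and let $E\subset X^*$. A maximal monotone operator with $A0=C$ and $\operatorname{Limsup}_{y\to_{\neq}0}Ay=E$ exists if and only if one of the following holds:*

(i) *$X$ is reflexive and $E=\operatorname{bd}(C)$;*

(ii) *$X$ is nonreflexive and $E$ is a closed subset of $\operatorname{bd}(C)$.*

*Proof* In the reflexive case, use Theorem 3.1, with $A=\partial\sigma_C$ for existence. In the nonreflexive case, use Proposition 3.1 and Theorem 4.1. □

Formula (1.1) can fail even for single-valued mappings that are norm-to-weak\* continuous.

**Corollary 4.2** *If $X$ is separable and nonreflexive, there is a norm-to-weak\* continuous, maximal monotone mapping $F:X\to X^*$ with bounded range such that*

$$F(0)=0\quad\text{and}\quad\|F(y)\|>1\ \text{ for all }y\neq0.$$

*Proof* Apply Proposition 4.1 with $C=D=\{0\}$. Continuity follows from (2.1) and the weak\* compactness of balls. □

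We finally drop the separability assumption.

**Theorem 4.2** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *every maximal monotone operator on $X$ satisfies (1.1) at all points;*

(iii) *every maximal monotone operator with domain $X$ and bounded range satisfies (1.1) at all points;*

(iv) *every maximal monotone operator with domain $X$ and bounded range satisfies (1.2) for all $x$ and all $v\neq0$;*

(v) *every maximal monotone operator $A$ on $X$ satisfies (1.3) whenever $\operatorname{bd}(Ax)\neq\emptyset$.*

*Proof* By Theorems 3.1–3.3, (i) implies all the other assertions. Suppose that $X$ is not reflexive. By the Eberlein–Šmulian theorem, it has a closed separable nonreflexive subspace $Y$. Let $F:Y\to Y^*$ be given by Corollary 4.2, and put $L:=\sup_{y\in Y}\|F(y)\|>1$. Define $T:X\rightrightarrows X^*$ by

$$Ty:=\{y^*\in X^*:y^*|_Y=F(y)\}\ \text{ for }y\in Y,\qquad Ty:=\emptyset\ \text{ otherwise}.$$

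This operator is monotone, and $T0=Y^\perp$. If $(a,a^*)$ is monotonically related to its graph, then $\langle a,a^*-n^*\rangle\ge0$ for all $n^*\in Y^\perp$, so $a\in Y$. The maximality of $F$ then gives $a^*|_Y=F(a)$. Thus $T$ is maximal monotone.

For $y\neq0$, every element of $Ty$ is at distance greater than $1$ from $T0$. By (3.2), $\operatorname{Limsup}_{y\to_{\neq}0}Ty=\emptyset$. Since $\operatorname{bd}(T0)=Y^\perp\neq\emptyset$, assertion (v) fails.

Next, put $\kappa:=2(L+1)$ and $K:=(L+\kappa)\mathbb B^*$. By Lemma 2.3(ii), the set $\operatorname{Gr}T\cap(X\times K)$ lies in the graph of a maximal monotone operator $A$ with domain $X$ and range in $K$. We claim that

$$\operatorname{Gr}A\cap(X\times\mathbb B^*)\subset\{0\}\times Y^\perp. \tag{4.6}$$

Let $a^*\in Aa\cap\mathbb B^*$ and $\beta:=d(a,Y)$. Choose $n^*\in Y^\perp\cap\mathbb B^*$ with $\langle a,n^*\rangle=\beta$, and $b\in Y$ with $\|a-b\|\le2\beta$. For $y\in Y$, let $y^*$ be a norm-preserving extension of $F(y)$ to $X$. Then $y^*+\kappa n^*\in Ty\cap K\subset Ay$, and monotonicity gives

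$$\langle a-y,a^*-y^*\rangle\ge\kappa\beta. \tag{4.7}$$

Consequently,

$$\langle b-y,a^*|_Y-F(y)\rangle\ge\kappa\beta-2\beta(1+L)=0\quad\text{for all }y\in Y.$$

By maximality, $F(b)=a^*|_Y$. This functional has norm at most $1$, so $b=0$ and $a^*\in Y^\perp$. Now (4.7) with $y=0$ gives $\kappa\beta\le\|a\|\le2\beta$. Since $\kappa>2$, we get $\beta=0$ and $a=0$, which proves (4.6).

The set $A0$ is convex and contains $0$, so (4.6) implies $A0\subset Y^\perp$. Hence $0\in\operatorname{bd}(A0)$, and $0\in A(0;v)$ for every $v\in Y\setminus\{0\}$. On the other hand, (4.6) shows that $\|y^*\|>1$ whenever $y^*\in Ay$ and $y\neq0$. Thus, for $x=0$ and such $v$, the point $0$ belongs to none of the outer limits in (1.1) and (1.2). Assertions (ii)–(iv) therefore fail. □

**Remark 4.1** Theorem 4.2 is a statement about spaces. For an individual operator, type (D) is not necessary for (1.1): every bounded linear monotone operator satisfies the formula by continuity, including Gossez's skew operator on $\ell^1$ [8], which is not of type (D). Also, when $X^*$ is nonseparable, Theorem 4.1 gives only a sufficient condition on $E$, and we do not claim that it is necessary.
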